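# The Minimax Sample Complexity of Learning Two-Player Zero-Sum Markov Games from Recorded Plays

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many recorded plays are needed to learn an $\epsilon$-optimal strategy of a discounted zero-sum Stochastic Game under the assumptions of Approximate Dynamic Programming. These are a hypothesis space of dimension $d$ closed under Bellman updates, and a bound $C$ on the $L_q$ concentrability coefficients, $2\le q\le\infty$. Let values lie in $[0,1]$ and let $200\le C\le H=1/(1-\gamma)$. If the space is closed under the evaluation steps of Generalized Policy Iteration, the answer is $dC^{2-\alpha}H^{\alpha}/\epsilon^2$ with $\alpha=\max\{1/2,2/q\}$. If it is closed only under Value Iteration, the answer is $dCH/\epsilon^2$, although the value of the game can still be estimated at the first rate. Counted in transitions and unnormalized values, the optimal horizon factors for $q\ge4$ are therefore $(1-\gamma)^{-7/2}$ and $(1-\gamma)^{-4}$. The faster rate comes from an error propagation analysis that uses the order of the moves within a play to find steps where the Bellman residual is large and its noise is small.

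## 1. Introduction

Many adversarial problems are too large to be solved exactly and are known only through records of past play. Stochastic Games (SGs) (Shapley, 1953), which extend Markov Decision Processes (MDPs) to several agents, are the usual model for them. Approximate Dynamic Programming (ADP) is the usual way to turn the records into a strategy. It fits value functions in a hypothesis space, and its guarantees depend on concentrability coefficients, which measure how well the data cover the positions that the players can reach.

Perolat et al. (2015) gave the $L_p$ error propagation analysis of this approach for zero-sum SGs. They also gave a batch algorithm, AGPI-Q, which performs $m$ evaluation steps per greedy step. Their propagation bound is the same for Value Iteration (VI, $m=1$) and Policy Iteration (PI, $m=\infty$), and they named its sensitivity to $\gamma$ as the main issue left open. The underlying question is how many recorded games one really needs under such assumptions.

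This paper answers that question. Write $H=1/(1-\gamma)$ and normalize values to $[0,1]$. Theorem 2 shows that, up to logarithmic factors, the necessary and sufficient number of plays is $d/\epsilon^2$ times the following quantity.

| Hypothesis space closed under | $2\le q\le4$ | $4\le q\le\infty$ |
|---|---|---|
| the updates of AGPI-Q for $m=1$ | $CH$ | $CH$ |
| the updates of AGPI-Q for every $m$ | $C^{2-2/q}H^{2/q}$ | $C^{3/2}H^{1/2}$ |

Thus the assumptions behind VI and PI are statistically different. Moments of the density ratio help up to the fourth and no further. Simultaneous moves cost nothing extra, since the upper bounds allow them and the lower bounds are turn-based.

Below, the *horizon exponent* of a bound is the power of $H$ in the number of transitions, with unnormalized values. A factor $H^\alpha$ in the table corresponds to exponent $3+\alpha$.

### 1.1. Batch learning for MDPs

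The classical analysis of fitted VI (Munos & Szepesvári, 2008; Chen & Jiang, 2019) has horizon exponent 6. Residual minimization with an auxiliary function (Antos et al., 2008) has exponent 4 (Xie & Jiang, 2020). In the tabular case, total variance arguments give the optimal exponent 3 (Azar et al., 2013; Li et al., 2024).

The closest lower bound is in a recent preprint (arXiv:2612.22753). It shows that exponent 4 is optimal for independent transitions, at fixed concentrability and class size, because the learner cannot identify the variance structure. Without Bellman completeness, Jia et al. (2024) show that trajectories are in the worst case no more useful for policy evaluation than independent transitions. We borrow from them and from Foster et al. (2022) the device of hiding a latent state behind many labels.

### 1.2. Batch learning for Stochastic Games

ADP for SGs was developed by Lagoudakis & Parr (2002) and Perolat et al. (2015). Non-stationary strategies remove one factor $H$ from the propagation bound (Perolat et al., 2016). Later work weakened the coverage assumption to unilateral deviations (Cui & Du, 2022), and obtained sharp horizon dependence for tabular and linear models (Yan et al., 2024; Xiong et al., 2023). Chen et al. (2026) treat regularized equilibria. Hypothesis spaces containing the values of best responses are used in online learning by Jin et al. (2022).

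For general hypothesis spaces, the best bound we know is that of Zhang et al. (2023). It needs only unilateral coverage and has horizon exponent 4. We use the stronger coverage of Perolat et al. (2015), and obtain matching bounds in $H$, $C$, $d$ and $\epsilon$ simultaneously.

## 2. Framework

### 2.1. Two-Player Zero-Sum Discounted Stochastic Games

The state space and the action sets are finite. We write $x=(s,a,b)\in X$ for a state together with an action $a$ of the maximizer and an action $b$ of the minimizer. The kernel is $P(\cdot|x)$, the reward is $r(x)\in[0,1]$, and the initial distribution is $\rho$. The payoff is $(1-\gamma)\sum_t\gamma^tr(x_t)$.

Let $v^*$ be the minimax value, and $v_\mu$ the value of a strategy $\mu$ of the maximizer against an optimal counter-strategy. The loss of $\mu$ is
$$l(\mu)=E_{s\sim\rho}[v^*(s)-v_\mu(s)].$$

### 2.2. Bellman Operators

For $f:X\to[0,1]$, let $v_f(s)$ be the value of the matrix game $f(s,\cdot,\cdot)$, and fix optimal mixed actions $\mu_f(s)$ and $\nu_f(s)$. For a stationary $\mu$, define
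$$\mathcal Tf(x)=(1-\gamma)r(x)+\gamma\sum_{s'}P(s'|x)\,v_f(s'),$$
$$\mathcal T_\mu f(x)=(1-\gamma)r(x)+\gamma\sum_{s'}P(s'|x)\min_bf(s',\mu(s'),b).$$
These are $\gamma$-contractions, with fixed points $Q^*$ and $Q_\mu$. Note that $\mathcal T_{\mu_f}f=\mathcal Tf$.

### 2.3. Plays and Concentrability

A *play* starts from $\rho$ and ends after each step with probability $1-\gamma$, so its mean length is $H$. Its states, actions and rewards are recorded. The *recording players* use an arbitrary unknown pair of strategies, which may depend on the history of the play. A *batch* consists of $n$ independent plays. We write $E_t$ for expectation given everything up to and including $x_t$.

For $A\subset X$, let $Z_A$ be the number of visits to $A$ in a play. The data distribution is $\sigma(A)=E[Z_A]/H$.

Fix $q\in[2,\infty]$ and let $p\in[1,2]$ be its conjugate exponent. The state-action form of the coefficients of Perolat et al. (2015) is
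$$c_q(j)=\sup_{\mu_0,\nu_0,\dots,\mu_j,\nu_j}\Big\|\frac{d\,\mathrm{Law}(x_j)}{d\sigma}\Big\|_{q,\sigma},$$
where $x_j$ is generated from $\rho$ without stopping. We assume
$$\sup_j c_q(j)^p\le C.\tag{1}$$
With this normalization, density ratios bounded by $C$ give (1) for every $q$.

By Hölder's inequality, a play of any stationary pair $\pi$ satisfies $E^\pi Z_A\le H(C\sigma(A))^{1/p}$. Equivalently,
$$(E^\pi Z_A)^p\le CH^{p-1}\,EZ_A.\tag{2}$$
The upper bounds use only (2).

### 2.4. Hypothesis Spaces for Value Iteration and Policy Iteration

A compact set $\mathcal F\subset[0,1]^X$ has *dimension $d$* if, for each $\eta\in(0,1)$, it contains an $\eta$-net for the sup norm of size at most $(3/\eta)^d$. We call it

- *VI-complete* if $\mathcal Tf\in\mathcal F$ for all $f\in\mathcal F$;
- *PI-complete* if $(\mathcal T_{\mu_f})^mf\in\mathcal F$ for all $f\in\mathcal F$ and $m\ge1$.

These conditions say that the regressions of AGPI-Q are well specified for $m=1$ and for every $m$, respectively. By compactness, both give $Q^*\in\mathcal F$, and the second gives $Q_{\mu_f}\in\mathcal F$.

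Let $n_{\rm VI}$ be the least $n$ for which some learner, given $\mathcal F$ and a batch, has expected loss at most $\epsilon$ whenever (1) holds and $\mathcal F$ is VI-complete of dimension $d$. The learner may output a history-dependent strategy. Define $n_{\rm PI}$ in the same way for PI-complete spaces.

## 3. Error Propagation along Plays

In this section and the next, fix $n$ and $\epsilon,\delta\in(0,1)$, and put
$$\Lambda=20+\Big\lceil\log_2\frac{nH}{\epsilon\delta}\Big\rceil,\qquad \eta=\frac{\epsilon}{2000H},\qquad \mathcal D=\{2^{-i}:0\le i<\Lambda\},$$
$$\alpha=\max\{1/2,2/q\},\qquad \mathcal N_{\alpha'}=C^{2-\alpha'}H^{\alpha'}.$$

The aim is to show that an inaccurate $f$ has a large Bellman residual on a set of steps that can be recognized from the past of the play and on which the residual is not very noisy.

### 3.1. Excessive Functions

For $U:X\to[0,1]$, let $\bar U(s)=\max_{a,b}U(s,a,b)$ and
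$$\mathcal MU(x)=\gamma\sum_{s'}P(s'|x)\bar U(s').$$
Call $U$ *excessive* if its *charge* $\chi=U-\mathcal MU$ is nonnegative. Set $\bar U=0$ after the end of a play.

For such a $U$, the process $\bar U(s_t)+\sum_{j<t}\chi(x_j)$ is a supermartingale whatever the players do. It is a martingale for a stationary pair $\pi$ that picks a maximizer of $U$ in each state. Hence
$$E_t\sum_{j\ge t}\chi(x_j)\le U(x_t),\qquad u:=E_\rho\bar U=E^\pi\sum_t\chi(x_t).\tag{3}$$

**Lemma 1.** *Let $U$ be excessive with $u\ge\epsilon/6$. There are $g,y\in\mathcal D$ with $g\ge u/8$ and $u/(8H)\le y\le g$ such that*
$$A=\{x: g\le U(x)<2g,\ y\le\chi(x)<2y\}$$
*and $N=EZ_A$ satisfy, for every $\alpha'\in[2/q,1]$,*
$$\min\{Nyg,\ N^{2-\alpha'}y^2\}\ge\frac{u^2}{128\Lambda^4\mathcal N_{\alpha'}}.\tag{4}$$
*Moreover, let $Z'$ be a function of a play with $0\le Z'\le Z_A$ and $EZ'\ge N/2$. Its sum over the batch is at least $nN/4$, except with probability at most $\exp(-nNy/(128g))$.*

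*Proof.* In the identity in (3), the steps with $\chi<u/(4H)$ contribute at most $u/4$. So do the steps with $U<u/4$, by the inequality in (3) applied at the first of them. The remaining steps lie in at most $\Lambda^2$ sets of the stated form, where $y\le g$ because $\chi\le U$. One of these sets has $2yE^\pi Z_A\ge u/(2\Lambda^2)$. By (2),
$$N\ge\Big(\frac{u}{4\Lambda^2y}\Big)^p\frac1{CH^{p-1}}.$$

We have $y^{1-p}g\ge g^{2-p}\ge u^{2-p}/8$ and $p-1\le2/q\le\alpha'$. This gives the bound on $Nyg$.

Next, $k=2-p(2-\alpha')$ lies in $[0,1]$, and
$$N^{2-\alpha'}y^2\ge\frac{u^2(y/u)^k}{16\Lambda^4C^{2-\alpha'}H^{(p-1)(2-\alpha')}}.$$
Since $y/u\ge1/(8H)$ and $k+(p-1)(2-\alpha')=\alpha'$, we get (4).

By (3), the expected number of visits to $A$ from any visit onwards is at most $2g/y$. So $EZ_A^2\le4gN/y$. A sum of $n$ independent copies of a nonnegative $Z'$ falls below its mean by $z$ with probability at most $\exp(-z^2/(2nEZ'^2))$ (Maurer, 2003). Take $z=nN/4$. $\square$

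### 3.2. A Convex Comparison

A *comparison* for $f$ consists of a function $h:X\to[0,1]$ and one of the three types below. The type fixes a sign $\varsigma$ and a state function $h^\circ$.

| Type | $\varsigma$ | $h^\circ(s)$ | Target |
|---|---|---|---|
| 1 | $+1$ | $\min_bh(s,\mu_f(s),b)$ | $Q_{\mu_f}$ |
| 2 | $+1$ | $v_h(s)$ | $Q^*$ |
| 3 | $-1$ | $v_h(s)$ | $Q^*$ |

The comparison is *correct* if $h$ is within $\eta$ of its target in sup norm. Its *gap* is $\varsigma E_\rho[v_f-h^\circ]$.

With $\varrho=1/\Lambda$, define on $[0,1]^2$
$$\psi^{+}(w,z)=\frac{(w-z)_+^{1+\varrho}}{(2-w^2)^{\varrho}},\qquad\psi^-(w,z)=\psi^+(1-w,1-z).$$
Thus $\psi^+$ is close to $(w-z)_+$, but it is also curved in the direction in which $w$ and $z$ move together. Put
$$\Psi(x)=\psi^\varsigma(f(x),h(x)),\qquad\Psi(s)=\psi^\varsigma(v_f(s),h^\circ(s)).$$

If the play continues after step $t$, let $Y_t=v_f(s_{t+1})$ and $\Psi'_t=\Psi(s_{t+1})$. If it ends, let $Y_t=r(x_t)$ and $\Psi'_t=0$. The observed residual is $\xi_t=\varsigma(f(x_t)-Y_t)$. Its conditional moments are
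$$E_t\xi_t=e(x_t),\quad\text{where }e=\varsigma(f-\mathcal Tf),\qquad E_t\xi_t^2=:V(x_t)\le1.$$

**Lemma 2.** *Consider a correct comparison with gap at least $\epsilon/3$. Then*
$$\frac{\Psi(x_t)V(x_t)}{2\Lambda}\le E_t\Psi'_t-\Psi(x_t)+2e(x_t)_++4\eta.\tag{5}$$
*The solution $U$ of $U=\max\{\Psi,\mathcal MU\}$ is excessive, with $\Psi(s)\le\bar U(s)$ and $u\ge\epsilon/6$. Wherever its charge is positive, $U=\Psi$ and $\chi\le2e_++4\eta$.*

*Proof.* Differentiation in $\tau$ shows that
$$\psi^+(w,z)=\max_{0\le\tau\le1}\big\{(1+\varrho)\tau^\varrho(w-z)-\varrho\tau^{1+\varrho}(2-w^2)\big\}.$$
The maximizer is $\tau=(w-z)_+/(2-w^2)$, and the maximum equals $\tau^{1+\varrho}(2-w^2)$. So $\psi^+$ is convex, nondecreasing in $w$ and nonincreasing in $z$. Using the same $\tau$ at another point gives
$$\psi^+(w',z')\ge\psi^+(w,z)+k_1(w'-w)-k_2(z'-z)+\frac{\psi^+(w,z)}{2\Lambda}(w'-w)^2,$$
where $k_1,k_2\in[0,2]$ depend only on $(w,z)$.

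Define $Y^h_t$ like $Y_t$, with $h^\circ$ in place of $v_f$. Since $\psi^\varsigma$ vanishes on the diagonal, $\Psi_t'=\psi^\varsigma(Y_t,Y_t^h)$. Correctness gives $|E_tY^h_t-h(x_t)|\le2\eta$. Taking conditional expectations in the last display, with $w'-w=-\xi_t$, proves (5).

At each state $s$ there are mixed actions under which $\varsigma Ef\ge\varsigma v_f(s)$ and $\varsigma Eh\le\varsigma h^\circ(s)$. For type 1, take $\mu_f$ and the minimizing $b$. For types 2 and 3, take $(\mu_f,\nu_h)$ and $(\mu_h,\nu_f)$. Monotonicity and convexity give
$$\Psi(s)\le\max_{a,b}\Psi(s,a,b)\le\bar U(s).$$
Here $U$ exists and takes values in $[0,1]$ by the contraction principle, and it is excessive by definition. By Jensen's inequality,
$$u\ge E_\rho\Psi(s)\ge2^{-\varrho}(\epsilon/3)^{1+\varrho}\ge\epsilon/6.$$
Finally, if $\chi(x_t)>0$ then $U(x_t)=\Psi(x_t)$, so $\chi(x_t)\le\Psi(x_t)-E_t\Psi'_t$. Now apply (5). $\square$

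**Remark 1.** The function $U$ is a Snell envelope (Snell, 1952) for the problem in which both players cooperate to make $\Psi$ large. Where $U=\Psi$ we have $E_t\Psi_t'\le\Psi(x_t)$, so (5) bounds the noise by the residual. The learner cannot compute this set, because $U$ need not be close to $\mathcal F$. The next subsection replaces it with a set of steps that the learner can compute.

### 3.3. Filtering

A *filter* with parameter $\Delta\in(0,1]$ receives some steps of a play and keeps some of them. Whether step $t$ is received must be determined by the history up to $x_t$. The filter has a threshold $B$, which is $0$ at the start of each play. On receiving step $t$, it acts as follows:

1. It keeps the step if $B\le\Psi(x_t)+2\Delta$, and drops it otherwise.
2. In both cases, it then replaces $B$ by $\max\{B-\Delta,\Psi'_t\}$.

Let $J_t=(\Psi'_t-B+\Delta)_+\in[0,2]$, computed before the replacement. The threshold changes by $J_t-\Delta$. In the setting of Lemma 2 it never exceeds $U^{\max}=\max_t\bar U(s_t)$. So in each play,
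$$\sum_{t\text{ received}}J_t\le U^{\max}+\Delta\cdot\#\{\text{received steps}\},\qquad\Psi_t'-\Psi(x_t)\le J_t+\Delta\ \text{ if }t\text{ is kept}.\tag{6}$$

**Lemma 3.** *Let $U$ be as in Lemma 2, and $A,g$ as in Lemma 1. Then $EU^{\max}\le u\Lambda$. If $\Delta\le g$, the expected number of visits to $A$ that a filter receives and drops in one play is at most $3gu\Lambda/\Delta^2$.*

The second bound does not depend on how many steps the filter receives.

*Proof.* We use the function behind the martingales of Azéma & Yor (1979) and Doob's $L\log L$ inequality:
$$G(B,z)=B+z\log(1/B)\quad(0<B\le1),\qquad G(0,0)=0.$$
It is affine and nondecreasing in $z$. Since $\partial_BG=1-z/B$, it is minimized over $B$ at $B=z$.

Define $\tilde B_0=\bar U(s_0)$ and
$$\hat B_t=\max\{\tilde B_t-\Delta\mathbf 1_{t\text{ received}},\ U(x_t)\},\qquad\tilde B_{t+1}=\max\{\hat B_t,\ \bar U(s_{t+1})\}.$$
Then $U(x_t)\le\hat B_t\le\tilde B_t\le1$. By induction, $\tilde B_t$ is at least the threshold of the filter at step $t$. Let
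$$D_t=\int_{\hat B_t}^{\tilde B_t}\Big(1-\frac{U(x_t)}{B}\Big)dB\ge0.$$
Since $E_t\bar U(s_{t+1})\le U(x_t)$,
$$\begin{aligned}G(\tilde B_t,\bar U(s_t))&\ge D_t+G(\hat B_t,U(x_t))\\&\ge D_t+E_tG(\hat B_t,\bar U(s_{t+1}))\\&\ge D_t+E_tG(\tilde B_{t+1},\bar U(s_{t+1})).\end{aligned}$$
If $\hat B_t=0$, then $\bar U(s_{t+1})=0$ almost surely, so all terms are defined. Summing over the play and using concavity,
$$E\sum_tD_t+E\tilde B_{\rm end}\le u\big(1+\log(1/u)\big)\le u\Lambda.$$

When no step is received, $\tilde B_{\rm end}=U^{\max}$. This proves the first claim.

At a dropped visit to $A$, we have $U(x_t)=\Psi(x_t)<2g$ and $\tilde B_t>U(x_t)+2\Delta$. Hence $D_t\ge\Delta^2/(U(x_t)+\Delta)\ge\Delta^2/(3g)$, which proves the second claim. $\square$

## 4. Application

### 4.1. Algorithm

By (5) and (6), the noise on the steps that a filter keeps is controlled by the number of steps that it receives. This is useful only if it keeps a constant fraction of them. We therefore put $\Lambda$ filters in series. Each loses few visits to $A$, and they cannot all halve their input.

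Let $\mathcal F$ be finite. A *rule* for $f\in\mathcal F$ has a sign $\varsigma$ and selects steps of the batch. There are two kinds.

- A *plain rule* is given by $\varsigma$, $f'\in\mathcal F$ and $y\in\mathcal D$. It selects the steps with $\varsigma(f-f')(x_t)\ge y/4$.
- A *cascade rule* is given by a comparison with $h\in\mathcal F$, a function $f'\in\mathcal F$, numbers $g,y,\Delta\in\mathcal D$, and $i\in\{1,\dots,\Lambda\}$. Level $0$ consists of the steps of the plain rule $(\varsigma,f',y)$ with $g\le\Psi(x_t)<2g$. Level $j$ consists of the steps kept by a filter that receives level $j-1$. The rule selects level $i$.

Each rule is tested by betting on the residuals, as in Waudby-Smith & Ramdas (2024), with a *stake* $\lambda\in\{2^{-3},\dots,2^{-2\Lambda}\}$. Let $n_{\rm tests}$ be the number of triples ($f$, rule, stake), and let
$$L=\log(n_{\rm tests}/\delta)=O(\Lambda+\log|\mathcal F|).$$

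> **Algorithm 1** Filtered residual elimination
>
> **Input:** a batch of $n$ plays, a finite space $\mathcal F$, and $\epsilon,\delta$.
>
> **For** each $f\in\mathcal F$, each rule for $f$ and each stake $\lambda$: reject $f$ if
> $$W=\prod_{t\text{ selected}}\big(1+\lambda(\xi_t-2\eta)\big)\ge e^L.$$
>
> **Output:** any $\hat f$ that was not rejected (any $\hat f$ if there is none), and the stationary strategy $\mu_{\hat f}$.

### 4.2. Analysis

For a rule, let $\Sigma_1$ and $\Sigma_2$ be the sums of $e(x_t)$ and $V(x_t)$ over the selected steps of the batch.

**Lemma 4.** *Suppose some $f^\circ\in\mathcal F$ is within $\eta$ of $Q^*$. With probability at least $1-2\delta$, both of the following hold.*

1. *$f^\circ$ is not rejected.*
2. *A function $f$ is rejected if one of its rules has $e\ge4\eta$ on all selected steps and satisfies, for some possibly random $\kappa\in[1,2^{2\Lambda-4}]$,*
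$$\Sigma_2\le\kappa\Sigma_1,\qquad\Sigma_1\ge128\kappa L.\tag{7}$$

*Proof.* For $f^\circ$ we have $|e|\le2\eta$. So $W$ is the final value of a nonnegative supermartingale started at $1$, and $W\ge e^L$ has probability at most $e^{-L}$.

For any $f$, use $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$. It shows that
$$W^{-1}\exp\sum_{t\text{ selected}}\big[\lambda E_t(\xi_t-2\eta)-2\lambda^2E_t(\xi_t-2\eta)^2\big]$$
is also the final value of such a supermartingale. With probability at least $1-\delta$, it is below $e^L$ for all tests.

If $e(x_t)\ge4\eta$, then $E_t(\xi_t-2\eta)\ge e(x_t)/2$ and $E_t(\xi_t-2\eta)^2\le V(x_t)$. For the stake in $(\frac1{16\kappa},\frac1{8\kappa}]$, (7) then gives
$$\log W\ge\lambda\Sigma_1/2-2\lambda^2\Sigma_2-L\ge\Sigma_1/(64\kappa)-L\ge L.\qquad\square$$

**Theorem 1.** *Assume (1). Let $\mathcal F$ be finite, and suppose that $Q^*$ and every $\mathcal Tf$, $f\in\mathcal F$, are within $\eta$ of $\mathcal F$ in sup norm. Let $n_0=c_1\Lambda^7\log(2|\mathcal F|)/\epsilon^2$, where $c_1$ is a large absolute constant. Each conclusion below holds with probability at least $1-4\delta$.*

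*(a) If every $Q_{\mu_f}$ is also within $\eta$ of $\mathcal F$, and $n\ge n_0C^{2-\alpha}H^\alpha$, then $l(\mu_{\hat f})\le\epsilon$.*

*(b) If $n\ge n_0C^{2-\alpha}H^\alpha$, then $|E_\rho[v_{\hat f}-v^*]|\le\epsilon$.*

*(c) If $n\ge n_0CH$, then $l(\mu_{\hat f})\le\epsilon$.*

*Proof.* We work on the event of Lemma 4. We also assume that the batch has fewer than $2^\Lambda$ steps, which fails with probability at most $\delta$ by Markov's inequality. For each $f$ we will discard at most $\Lambda+2$ further events, each of probability at most $e^{-L}$. Together these have probability at most $\delta$. It suffices to show that every $f$ violating the conclusion is rejected.

Fix such an $f$, and $f'\in\mathcal F$ within $\eta$ of $\mathcal Tf$. Any $y$ given by Lemma 1 satisfies $y\ge\epsilon/(48H)\ge32\eta$. The plain rule $(\varsigma,f',y)$ therefore selects every step with $e\ge y/2-2\eta$, and selects only steps with $e\ge y/8\ge4\eta$. Any $M$ of its steps satisfy
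$$\Sigma_2\le M\le8\Sigma_1/y.\tag{8}$$

**We first treat (a) and (b).** If $l(\mu_f)>\epsilon$, then either $E_\rho[v_f-v_{\mu_f}]$ or $E_\rho[v^*-v_f]$ exceeds $\epsilon/2$. So in case (a), $f$ has a correct comparison of type 1 or 3, with $h\in\mathcal F$ and gap at least $\epsilon/3$. In case (b) it has one of type 2 or 3.

Take $U$ from Lemma 2, and $A,g,y,N$ from Lemma 1. On $A$ we have $\Psi=U$ and $y\le2e_++4\eta$, so every visit to $A$ belongs to level $0$. By (4) and the choice of $n$,
$$nNy/(128g)\ge L\qquad\text{and}\qquad nu\ge L.$$
Put $\zeta=\Lambda\sqrt{24u/(gN)}$. We claim that some rule satisfies
$$\Sigma_1\ge\frac{nNy}{32},\qquad\Sigma_2\le\kappa\Sigma_1,\qquad\kappa=96\Lambda\Big(\frac1g+\frac{\min\{1,\zeta\}}y\Big).\tag{9}$$

If $\zeta>1$, the plain rule selects at least $nN/4$ steps by Lemma 1, and (8) gives (9).

Suppose $\zeta\le1$. Let $\Delta$ be the power of two in $[\zeta g/2,\zeta g)$. It belongs to $\mathcal D$ because $N\le H$. By Lemma 3, each filter drops at most $N/(2\Lambda)$ visits to $A$ per play in expectation. So at least $N/2$ visits reach level $\Lambda$ in expectation.

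Let $M_i$ be the size of level $i$ in the batch. Lemma 1 gives $M_\Lambda\ge nN/4>0$. Since $M_0<2^\Lambda$, there is an $i$ with
$$M_{i-1}\le2M_i,\qquad M_i\ge nN/4.$$

We use two Chernoff bounds, which follow from $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$. Outside $\Lambda+1$ events of probability at most $e^{-L}$,
$$\sum_{\text{plays}}U^{\max}\le2nu\Lambda+L,\qquad\sum_tE_tJ_t\le2\sum_tJ_t+4L.$$
The second bound holds for each filter, with sums over the steps it receives. For filter $i$, (6) now gives $\sum_tE_tJ_t\le10nu\Lambda+4\Delta M_i$.

Sum (5) over level $i$, using (6) and $4\eta\le e$:
$$\frac g{2\Lambda}\Sigma_2\le3\Sigma_1+5\Delta M_i+10nu\Lambda.$$
We have $\Delta\le g\zeta$, and $10nu\Lambda\le40M_iu\Lambda/N\le g\zeta M_i$. Hence $\Sigma_2\le6\Lambda\Sigma_1/g+12\Lambda\zeta M_i$. With (8), this proves (9).

It remains to check (7). We have $1\le\kappa\le192\Lambda/y\le2^{2\Lambda-4}$. Since $g\ge u/8$ and $0\le2(1-\alpha)\le1$,
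$$\min\{1,\zeta\}\le\zeta^{2(1-\alpha)}\le14\Lambda N^{\alpha-1}.$$
By (9) and (4), there are absolute constants $c,c'>0$ with
$$\frac{\Sigma_1}\kappa\ge\frac{cn}{\Lambda^2}\min\{Nyg,\ N^{2-\alpha}y^2\}\ge\frac{c'n\epsilon^2}{\Lambda^6\mathcal N_\alpha}\ge128L.$$
So $f$ is rejected.

**We now treat (c).** Let $U$ solve $U=\min\{1,|f-\mathcal Tf|+\mathcal MU\}$. It is excessive, with $\chi\le|f-\mathcal Tf|$. Both $|f-Q^*|$ and $|f-Q_{\mu_f}|$ satisfy this equation with $\le$ in place of $=$. The right-hand side is a monotone contraction, so both are at most $U$. Thus $\epsilon<l(\mu_f)\le2u$.

Apply Lemma 1 with $\alpha'=1$. As before, the batch contains at least $nN/4$ visits to $A$. On at least half of them, $f-\mathcal Tf$ has the same sign $\varsigma$. The plain rule with that sign has $\Sigma_1\ge nNy/8$. By (8) and (4), it satisfies (7) with $\kappa=8/y$. $\square$

### 4.3. Complexity analysis

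The algorithm solves one matrix game for each function and each recorded state. It then runs $O(|\mathcal F|^3\Lambda^5)$ tests, each a single pass over the batch with $\Lambda$ thresholds. It is polynomial in $|\mathcal F|$, and hence exponential in $d$ when run on a net. Its purpose is to establish the statistical rate.

## 5. Lower Bounds

Throughout this section, $200\le C\le H$ and $\beta=200\epsilon\le1/8$. We use $\mathrm{KL}(P\|Q)\le\sum(P-Q)^2/Q$.

### 5.1. Hiding a Bit

A *gadget* is a pair of turn-based games indexed by $\theta\in\{\pm1\}$, which differ only in their kernels. They share an initial distribution, recording players and a space $\mathcal F$. A state has a visible part and a hidden bit $z$. The owner of a state, its actions, its rewards and the functions in $\mathcal F$ do not depend on $z$. Where $z$ is not mentioned, it is $0$ and has no effect.

**Lemma 5.** *Suppose that a gadget has the following properties.*

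- *(G1) For both $\theta$, (1) holds and $\mathcal F$ is VI-complete (resp. PI-complete) of dimension $d_0\le d$.*
- *(G2) The minimizer has a stationary strategy, not depending on $z$ or $\theta$, with this property. Against it, any strategy of the maximizer that sees only the visible history falls short of $E_\rho v^*$ by at least $\beta/40$, summed over the two values of $\theta$.*
- *(G3) The divergence between the two laws of the visible part of one play is at most $I\beta^2$.*

*Then $n_{\rm VI}$ (resp. $n_{\rm PI}$) exceeds $\lfloor d/d_0\rfloor/(2I\beta^2)$.*

*Proof.* Take $D=\lfloor d/d_0\rfloor$ disjoint copies with parameters $\theta_1,\dots,\theta_D$. Start each play in a uniformly chosen copy, and use the product space.

Split $2M$ labels into two halves, one for each value of $z$. Replace the hidden bit by a visible label, drawn afresh at every step from the corresponding half. The result is an ordinary finite game. Its hypothesis space is complete and does not depend on the split. Condition (1) is inherited, because the $q$-th power of each norm is an average of such powers for the gadget (for $q=\infty$, take a maximum).

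Draw the $\theta_i$ and the split uniformly. Consider the batch together with one test play of the learner's output against the strategy in (G2). The last reward of the test play has mean equal to the payoff.

After $k$ distinct labels, the next label is new with probability at least $1-k/M$. It is then uniform among the unused labels, whatever the hidden bit. So as $M\to\infty$, the experiment converges in total variation, uniformly over learners, to one in which the labels are independent uniform noise.

In that limit, apply Assouad's argument (Tsybakov, 2009). Changing $\theta_i$ changes the law of the batch by divergence at most $nI\beta^2/D$. If this is at most $1/2$, the total variation distance is at most $1/2$. By (G2), the mean shortfall in each copy is then at least $\beta/160>\epsilon$. Hence for large $M$, some game has expected loss above $\epsilon$. $\square$

### 5.2. Spaces Closed under Value Iteration

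**Proposition 1.** *$n_{\rm VI}=\Omega(dCH/\epsilon^2)$.*

*Proof.* The visible states are *centre*, *win* and *loss*, with rewards $1/2$, $1$ and $0$. The minimizer owns *loss*, and the maximizer owns the other two. Plays start at the centre with uniform $z$.

At *win* and *loss*, the owner may stay, or return to the centre with a fresh uniform $z$. At the centre there are three actions.

- *Pass* leads to *win* with probability $1/4$ and to *loss* otherwise.
- An action $a\in\{\pm1\}$ leaves the centre with probability $p_z$, where $p_0=1/H$ and $p_1=1/2$. It leads to *win* and *loss* with probabilities $p_z/2\mp\beta\mathbf 1_{a\ne\theta}/(2H)$. Otherwise the state and $z$ are unchanged.

Let $K=C/22$. The recording players act uniformly at *win* and *loss*. At the centre they play each of $\pm1$ with probability $1/(2K)$.

**(G1).** For both $\theta$, the value of each state equals its reward. At the centre,
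$$Q^*(\text{pass})=\tfrac12-\tfrac\gamma4,\qquad Q^*(a)=\tfrac12-\tfrac{\gamma\beta}{2H}\mathbf 1_{a\ne\theta}.$$
Let $\mathcal F$ consist of the two functions $Q^*$. They have the same $v_f$, so $\mathcal Tf=Q^*$ for both, and $\mathcal F$ is VI-complete of dimension 1.

Under the recording players, each of the four states is reached from each of them in two steps with probability at least $3/32$. So each has $\sigma$-mass at least $3\gamma^2/32\ge1/11$. All density ratios are therefore at most $22K=C$.

**(G2).** Let the minimizer always stay. The shortfall is $E\sum_t\gamma^t(v^*(s_t)-Q^*(x_t))$, a sum of nonnegative terms.

Keep only the first sojourn at the centre, on the event $z=0$. Its law does not depend on $\theta$. Summed over $\theta$, passing costs $\gamma/2$. Any other action costs $\gamma\beta/(2H)$, after which the sojourn continues with probability $\gamma$. The total is therefore at least
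$$\tfrac12\min\Big\{\frac\gamma2,\ \frac{\gamma\beta}{2H(1-\gamma^2)}\Big\}\ge\frac\beta{10}.$$

**(G3).** Consider an action $\pm1$ preceded by exactly $k$ others in the same sojourn. Given the visible past, $z=1$ has probability $2^{-k}/(2^{-k}+\gamma^k)\ge2^{-k-1}$ for both $\theta$.

The probabilities of moving to *win* and to *loss* are thus at least $2^{-k-4}$, and each changes by $\beta/(2H)$ with $\theta$. The step contributes at most $2^{k+3}\beta^2/H^2$ to the divergence. A play has at most $HK^{-k-1}$ such steps in expectation. By the chain rule we may take $I=16/(KH)$, and Lemma 5 concludes. $\square$

### 5.3. Spaces Closed under Policy Iteration

**Proposition 2.** *For $d\ge4$, $n_{\rm PI}=\Omega\big(dC^{2-\alpha}H^\alpha/(\epsilon^2\log^2H)\big)$.*

In this gadget one player has a lead, whose size follows a slow random walk. A move that gives up the lead also delays the display of an upward step of the walk. A delayed step can then be paid for by a small chance of reversing the lead, without changing any expected value. These reversals mask the much rarer ones that depend on $\theta$.

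*Proof.* Let $b=\lceil\log_2H\rceil$. Take $K\ge2$ and $\varphi\in(0,1]$ with $9bK\le\varphi H$, to be chosen at the end. Put
$$R=\big\lceil\sqrt{b\varphi H/K}\big\rceil-b,\qquad\omega=\frac b{K(R+b)^2}.$$
Since $\sqrt{b\varphi H/K}\ge3b$,
$$R\ge2b,\qquad\tfrac23\sqrt{b\varphi H/K}\le R\le H/K,\qquad\tfrac12\le\varphi H\omega\le1.\tag{10}$$
In particular $\omega\le1/(18b)$.

**The walk.** Consider the Moran chain on $\{0,\dots,R\}$, which moves up and down with probabilities
$$p_+(j)=\frac\omega b(j+b)(R-j),\qquad p_-(j)=\frac\omega b\,j(R-j+b).$$
Both are at most $1/(4K)$, so it stays put with probability $p_0(j)\ge3/4$. By detailed balance, its stationary law $\varpi$ is that of a $\mathrm{Binomial}(R,Y)$ variable with $Y\sim\mathrm{Beta}(b,b)$. We need two estimates:
$$\varpi(R)=\prod_{i=0}^{b-1}\frac{b+i}{R+b+i}\le\frac1H,\qquad\sum_{k<R}\frac{\varpi(k)}{p_+(k)}\le\frac{9b}{\omega R^2}.\tag{11}$$
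The first holds because each factor is at most $1/2$. The second follows from the symmetry of $\varpi$ and from
$$\frac1{(k+b)(R-k)}\le\frac1R\Big(\frac1{k+1}+\frac2{R-k+1}\Big),\qquad E_\varpi\frac1{k+1}\le\frac{E[1/Y]}{R+1}\le\frac3R.$$

Let $w(j)=1+j/R$. Its mean after one step from $j$ is $\tilde w(j)=w(j)+\omega(1-2j/R)$.

**The game.** Plays start at a *door*, which has reward $1/2$. There the maximizer may wait, or try to enter the *arena*. A try succeeds with probability $1/H$, and otherwise the play stays at the door.

An arena state shows $k\in\{0,\dots,R\}$, a sign $\tau\in\{\pm1\}$, and a flag. Its *height* is $j=\min\{k+z,R\}$. On entry, $k\sim\varpi$, $z=0$ and $\tau$ is uniform. At every step the flag is independently *open* with probability $\varphi$. The reward is
$$r=\tfrac12+\tfrac\tau8\big[w(k)+\gamma\varphi H(w(k)-\tilde w(k)+\omega)\big].$$
The bracket lies in $[1,4]$, so $r\in[0,1]$.

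A closed state has one action, *idle*, which leaves $(k,\tau,z)$ unchanged. An open state belongs to the maximizer if $\tau=1$, and to the minimizer otherwise. It has two actions, and both move the height to $j'$ according to the chain.

- *Reset* draws $\tau'$ uniformly. It sets $(k',z')=(j,1)$ if $j'=j+1$, and $(k',z')=(j',0)$ otherwise.
- *Hold* sets $(k',z')=(j',0)$. The sign can reverse only if $j'=k^+:=\min\{k+1,R\}$. The joint probability of $j'=k^+$ and a reversal is
$$\pi_z=\frac{\tilde w(j)-\tilde w(k)+\omega(1-\tau\theta\beta)}{2w(k^+)}.$$

This is feasible. If $j=k<R$, then $\pi_z\le\omega\le p_+(k)$. Otherwise $j=k^+$, and $\pi_z\le1/4\le p_0(j)$. After a hold, whatever $z$ is,
$$E[\tau'w(k')]=\tau(\tilde w(k)-\omega)+\omega\theta\beta.\tag{12}$$

At the door, the recording players act uniformly. Call an open step *eligible* if the previous open step was a reset at which the height did not fall. At an eligible step they hold with probability $1/2$ if $z=1$, and with probability $1/K$ if $z=0$. In all other cases they reset.

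**Completeness.** Functions in $\mathcal F$ take arbitrary values in $[0,1]$ on the two door actions. On the arena they have the form
$$f=(1-\gamma)r+\gamma\big(\tfrac12+\tfrac\tau8w^\sharp\big)+t_1+t_2(\mathbf 1_{\rm hold}-\varphi),\qquad|t_1|,|t_2|\le\tfrac1{64}.$$
Here $w^\sharp$ equals $w(k)$ for idle, $\tilde w(k)-\omega$ for hold, and $0$ for reset. These functions take values in $[0,1]$, and $\mathcal F$ has dimension 4.

For every $f\in\mathcal F$, the owner of an open state strictly prefers to hold. By the choice of $r$, the average of $v_f$ over the flag is $\frac12+\frac\tau8w(k)+t_1$. By (12), $\mathcal Tf$ therefore has the same form on the arena, with
$$t_2'=\gamma\omega\theta\beta/8,\qquad t_1'=\gamma t_1+\varphi t_2'.$$
By (10), both are at most $1/64$ in absolute value.

For all $f,h\in\mathcal F$, the function $\mathcal T_{\mu_h}f$ agrees with $\mathcal Tf$ on the arena. So $\mathcal F$ is PI-complete. The mean optimal value on entry is $1/2+\theta t^*$, where
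$$t^*=\gamma\varphi H\omega\beta/8\ge\gamma\beta/16.$$

**(G2).** Let the minimizer always hold, which is optimal. For a strategy of the maximizer, let $\iota=E[\gamma^{\text{entry time}}]\in[0,\frac\gamma{1+\gamma}]$. This number does not depend on $\theta$, and the payoff is at most $1/2+\iota\theta t^*$. The value is $1/2+\frac\gamma{1+\gamma}t^*$ if $\theta=1$, and $1/2$ otherwise. The two shortfalls sum to at least $\frac\gamma{1+\gamma}t^*\ge\beta/40$.

**Concentrability.** Put $m(j,0)=\varpi(j)$ and $m(j,1)=\varpi(j-1)p_+(j-1)$. The players cannot affect the law of the heights or the flags, and $z=1$ requires the last open step to have raised the height. So at any time and under any strategies, an arena state has probability at most $m(j,z)\Pr(\text{flag})$. States with $k=R$ and $z=1$ are never reached.

Now consider the recording players. Condition on the entry time and on the earlier flags, and take a time after the first open step. At the latest open step, the height had law $\varpi$ and a reset had conditional probability at least $1/2$. So each reachable arena state occurs, following a reset at which the height did not fall, with probability at least
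$$\tfrac12\cdot\tfrac34\cdot\tfrac12\,m(j,z)\Pr(\text{flag}).$$
Such times have $\sigma$-mass $\frac\gamma{2+\gamma}\cdot\frac{\gamma\varphi}{1-\gamma+\gamma\varphi}\ge\frac18$, and the door has mass at least $2/3$.

Hence the density ratio is at most $43K$ on holds with $z=0$, and at most $86$ elsewhere. Under any strategies, a given step is a hold with probability at most $\varphi$. The $q$-th power of the norm in (1) is the mean of the $(q-1)$-th power of the ratio under those strategies. Since $1/(q-1)=p-1\le1$,
$$\sup_i c_q(i)^p\le86+43K\varphi^{p-1}.$$
This also holds for $q=\infty$. So (1) holds provided that $K\varphi^{p-1}\le C/100$.

**(G3).** Reveal $z$ at every reset as well. This can only increase the divergence. Eligibility is then observed, and at all other steps the conditional law of the observation does not depend on $\theta$.

After a reset at height $k$, consider what is observed at the next open step. Only two outcomes have probabilities that depend on $\theta$: a hold leading to $k^+$ with a reversal, and a hold leading to $k^+$ without one. The first has probability
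$$\frac{p_0(k)}K\pi_0+\frac{p_+(k)}2\pi_1.$$
Both probabilities change by at most $2\omega\beta/K$ with $\theta$.

If $k<R$, then $1/(8R)\le\pi_1\le1/4$, so both are at least $p_+(k)/(16R)$. If $k=R$, both are at least $\omega/(8K)$. A play has at most $\varphi H$ open steps in expectation, and the height at each has law $\varpi$. By the chain rule, (10) and (11), we may take
$$I=\varphi H\cdot\frac{8\omega^2}{K^2}\Big(\frac{144b}{\omega R}+\frac{8K}{\omega H}\Big)=O\Big(\frac b{K^2R}\Big)=O\Big(\frac{\sqrt b}{K^{3/2}\sqrt{\varphi H}}\Big).$$

**Choice of parameters.** Let $K_0=\min\{C/100,H/(9b)\}$. Then $K_0\ge2$ and $K_0\ge C/(100b)$.

If $q\ge4$, take $\varphi=1$ and $K=K_0$. Then $1/I=\Omega(C^{3/2}H^{1/2}/b^2)$.

If $q<4$, take $\varphi=(9bK_0/H)^{1/p}$ and $K=\varphi H/(9b)$. Then $K\varphi^{p-1}=K_0$, so $K\ge2$, and
$$1/I=\Omega(K^2)=\Omega\big(K_0^{2/p}(H/b)^{2/q}\big)=\Omega\big(C^{2-2/q}H^{2/q}/b^2\big).$$
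Lemma 5 concludes in both cases. $\square$

### 5.4. The Minimax Sample Complexity

**Theorem 2.** *Let $2\le q\le\infty$, $200\le C\le H$, $d\ge4$ and $\epsilon\le1/1600$, and put $\alpha=\max\{1/2,2/q\}$. Up to factors polynomial in $\log(dH/\epsilon)$,*
$$n_{\rm PI}\asymp\frac{d\,C^{2-\alpha}H^{\alpha}}{\epsilon^2},\qquad n_{\rm VI}\asymp\frac{d\,CH}{\epsilon^2}.$$
*The upper bounds hold for simultaneous games and are attained by stationary strategies. The lower bounds hold for turn-based games with at most three actions per state.*

*Proof.* The lower bounds are Propositions 1 and 2. For the upper bounds, run Algorithm 1 with both $\epsilon$ and $\delta$ replaced by $\epsilon/5$, on an $\eta$-net of $\mathcal F$. The net has logarithmic size $O(d\log(H/\epsilon))$. It satisfies the hypotheses of Theorem 1(a) in the PI-complete case, and of Theorem 1(c) in the VI-complete case. The loss is at most 1, so the expected loss is at most $\epsilon$. $\square$

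**Remark 2.** By Theorem 1(b), a VI-complete space suffices to estimate $E_\rho v^*$ at the rate of $n_{\rm PI}$. For such spaces, with $q>2$ and fixed $C$, finding a strategy that secures the value takes polynomially more plays in $H$ than finding the value.

## 6. Conclusion and Perspectives

Under the completeness and concentrability assumptions of ADP, the number of recorded plays needed to solve a zero-sum SG is now known up to logarithmic factors, for $q\ge2$ and $200\le C\le H$. If the hypothesis space supports only VI, the horizon exponent 4 cannot be lowered. If it supports PI and the density ratios have a bounded fourth moment, the optimal exponent is $7/2$.

Several questions remain. Algorithm 1 enumerates the hypothesis space, and we do not know whether a sequence of regressions can attain the same rate. We have not determined the rate for spaces closed under a fixed number $m>1$ of evaluation steps, or for $q<2$. Finally, the recording players of Proposition 1 are stationary, but those of Proposition 2 remember the previous open step, and we have not shown that this memory can be removed.
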